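# Can a Synapse Do Backpropagation Without a Forward Pass?

Claude

*Autonomous unpublished manuscript*

# — A Memory Threshold in Predictive Coding Networks

## Abstract

Song, Lukasiewicz, Xu, and Bogacz showed that a predictive coding network reproduces backpropagation (BP) exactly if it starts from its forward pass, uses a unit integration step, and updates each layer at a prescribed moment. Their autonomous version lets a synapse inspect a short window of the activity of one error node. We ask what such a window can compute when the network has not been prepared. For tanh and logistic networks of every depth and width, with the inference dynamics unchanged, we find a threshold at the number $D$ of effective parameters and hidden activities. (1) Fewer than $D$ consecutive values of an error node determine no nonconstant analytic function of the parameters. (2) A window that exceeds $D$ by twice the depth plus five almost always determines all effective parameters, up to symmetry. Hence a local rule performs exact BP with none of the three conditions. (3) Without the forward pass, any rule that obtains even one exact BP update needs at least as many measurements as there are weights between hidden layers. In wide networks, the forward pass therefore reduces the cost of an exact update from asymptotically one measurement per weight to two measurements.

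## 1 Introduction

Predictive coding networks (PCNs) [2] trained with inference learning (IL) approximate BP using local computations [3]. Song et al. [1] made the correspondence exact with *zero-divergent IL* (Z-IL), which imposes three conditions. The first is that all hidden nodes sit exactly at their feedforward values when the teacher appears. They left its removal as future research.

To time its updates, their *fully autonomous Z-IL* (Fa-Z-IL) gives each synapse a function $\phi$ of the last few values of its error node. The rule counts as local because it reads only one node. But that node is coupled to the whole network, so its past carries information about distant weights. This suggests our question: *what can a synapse compute from a window of its own error node, and can a longer window replace the forward pass?*

Our contributions are as follows.

- Without a forward pass, any measurements that yield one exact BP update also determine, locally, every weight between hidden layers (Theorem 3.1). The measurements may come from anywhere in the network.
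- A single error node has an all-or-nothing threshold. A window of length $D-1$ determines no nonconstant analytic function of the parameters. A window of length $D+2l_{\max}+5$ determines all of them up to symmetry (Theorems 4.1 and 4.2).
- Consequently, a local rule produces exactly the BP updates for any integration step, from almost every initial state, and at any moment after its window has filled (Corollary 4.3). Its cost is asymptotically optimal. The nonlinearity is essential (Proposition 4.4).

Section 2 fixes the model. Sections 3 and 4 state the results, and Section 5 evaluates them on examples. Sections 6 and 7 discuss related work and limitations. All proofs are in the supplementary material.

## 2 Preliminaries

As in [1], the output layer has index $0$ and the input layer has index $l_{\max}$. There are $h=l_{\max}-1\ge1$ hidden layers. Layer $m$ has $n^m$ nodes, and $N=n^1+\dots+n^h$. Adjacent layers are fully connected.

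The activation is $f=\rho+\tanh$ for a fixed real $\rho$. A logistic network becomes the case $\rho=1$ when its activities and data are divided by $2$ and its weights by $4$.

### 2.1 ANNs trained with BP

The forward pass is $y^{h+1}=s^{\rm in}$ and $y^m=\theta^{m+1}f(y^{m+1})$. BP computes

$$\delta^0=s^{\rm out}-y^0,\qquad \delta^m=f'(y^m)\odot(\theta^m)^\top\delta^{m-1},\qquad \Delta w^{l+1}_{ij}=\alpha\,\delta^l_i f(y^{l+1}_j).\tag{1}$$

### 2.2 PCNs trained with IL

A PCN has value nodes $x^m_t$, predictions $\mu^m_t=\theta^{m+1}f(x^{m+1}_t)$, and error nodes $\varepsilon^m_t=x^m_t-\mu^m_t$. For a fixed integration step $\gamma>0$, the hidden layers follow

$$x^m_{t+1}=x^m_t+\gamma\left(-\varepsilon^m_t+f'(x^m_t)\odot(\theta^m)^\top\varepsilon^{m-1}_t\right).\tag{2}$$

The input layer is clamped to $s^{\rm in}$. The output layer is clamped to $s^{\rm out}$ during learning, and follows $x^0_{t+1}=x^0_t-\gamma\varepsilon^0_t$ during prediction.

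By [1], the Hebbian update $\alpha\,\varepsilon^l_{i,t}f(x^{l+1}_{j,t})$ equals $\Delta w^{l+1}_{ij}$ under three conditions:

**C1:** $x^m_0=y^m$ in all hidden layers. **C2:** $t=l$. **C3:** $\gamma=1$.

We assume none of them. A *configuration* consists of the weights, the training pair, and the initial activities. "Almost every" refers to Lebesgue measure. The weights and the training pair stay fixed while a rule collects its measurements.

### 2.3 Effective parameters

During learning, the hidden layers see the two ends of the network only through

$$b=\theta^{h+1}f(s^{\rm in}),\qquad G=(\theta^1)^\top\theta^1,\qquad c=(\theta^1)^\top s^{\rm out}-\rho G\mathbf 1 .$$

The number of entries of $b,\theta^2,\dots,\theta^h$ is

$$Q=n^h+\sum_{m=2}^h n^{m-1}n^m .$$

Fix an observed error node $(l,i)$ with $0\le l\le h$, and write $e_t=\varepsilon^l_{i,t}$. Rotating the unobserved output nodes changes neither $e_t$ nor $\delta^l_i$. We rotate them so that their rows of $\theta^1$ form an upper trapezoidal matrix, and discard the zero rows. This leaves $r=\min(n^0,n^1)$ such rows if $l\ge1$, and $r=\min(n^0-1,n^1)$ if $l=0$.

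The *effective parameters* are $b,\theta^2,\dots,\theta^h$, the remaining free entries of $\theta^1$, and the remaining targets. Together with the $N$ initial hidden activities, they form a *reduced configuration* $p\in\mathbb R^D$, where

$$D=Q+N+r(n^1+1)-\tfrac12r(r-1)+\begin{cases}n^1+1&\text{if }l=0,\\0&\text{if }l\ge1.\end{cases}\tag{3}$$

## 3 The Cost of Dropping the Forward Pass

Fix any schedule of prediction and learning steps. A *measurement* is a rational function of the weights, finitely many activities $x^m_{k,t}$, and finitely many rates $f(x^m_{k,t})$ with $m\ge1$. Errors, Hebbian products, and linear eligibility traces are all measurements. We impose no locality.

**Theorem 3.1.** *Let $o_1,\dots,o_M$ be measurements, and let $\Phi$ be any function. Suppose that, for one synapse,*

$$\Phi(o_1,\dots,o_M)=\delta^l_i f(y^{l+1}_j)$$

*on a set of configurations of positive measure. Then, at almost every configuration, the differential of every entry of $b,\theta^2,\dots,\theta^h$ lies in the span of $do_1,\dots,do_M$. In particular, $M\ge Q$.*

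The bound also covers rules that choose measurably among countably many lists of $M$ measurements, as a gate does, since some list is used with positive probability. It holds after a prediction phase of any finite length. Under C1, in contrast, two measurements suffice.

## 4 Exact BP from One Error Node

We now keep the network in the learning stage and observe only $e_t$. Short windows determine nothing exactly.

**Theorem 4.1.** *Let $\psi$ be a nonconstant real-analytic function of the effective parameters, such as $\delta^l_i$. No function of $e_t,\dots,e_{t+D-2}$ equals $\psi$ on a set of positive measure.*

Call two reduced configurations $p,p'$ *equivalent* if there are signed permutation matrices $S_1,\dots,S_h$ such that:

- $b'=S_hb$, $\ G'=S_1GS_1^{-1}$, $\ c'=S_1c$, and $\theta'^m=S_{m-1}\theta^mS_m^{-1}$ for $2\le m\le h$;
- $y'^m=S_my^m$ and $\delta'^m=S_m\delta^m$ for $1\le m\le h$;
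- at the observed node, $\delta'^l_i=\delta^l_i$ and, if $l<h$, $\ \theta'^{\,l+1}_{i,\cdot}=\theta^{l+1}_{i,\cdot}S_{l+1}^{-1}$.

**Theorem 4.2.** *Let $W=D+2l_{\max}+5$. There is a Borel set $\Omega\subset\mathbb R^D$ with null complement such that any two configurations in $\Omega$ with the same $e_0,\dots,e_{W-1}$ are equivalent.*

The proof builds on the mechanism of Z-IL. Even far from rest, the newest information in $e_t$ consists of two wavefronts, one from the output and one from the input. We show that, after about $D$ steps, these wavefronts can be separated algebraically from everything that arrived earlier. Their poles then identify the nodes through which they passed.

**Corollary 4.3.** *For every architecture, every $\gamma>0$, and every synapse, there is a Borel function $\Phi$ such that, for almost every configuration and all $t\ge W-1$,*

$$\alpha\,\Phi\big(\varepsilon^l_{i,t-W+1},\dots,\varepsilon^l_{i,t};\,z\big)=\Delta w^{l+1}_{ij}.$$

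*Here $z$ is the synapse's own weight if $l<h$, and its presynaptic rate if $l=h$.*

*Moreover, draw the initial weights and activities from a density, and draw the training pairs independently from a density. Present each pair until all windows have filled, and then apply the rule. Almost surely, the entire weight trajectory equals that of BP, with no prediction phase and no reset of the activities.*

One might expect linear networks to be easier. For them, the task is impossible.

**Proposition 4.4.** *Let $f(x)=x$ and $n^0,n^1\ge2$. No function of all the weights and the complete histories $(\varepsilon^l_{i,t},x^{l+1}_{j,t})_{t\ge0}$ equals $\Delta w^{l+1}_{ij}$ on a set of positive measure.*

Table 1: Rules and their costs.

| Rule | Needs C1 | Needs C3 | Measurements per update |
|---|---|---|---|
| Z-IL [1] | yes | yes | $2$ |
| Fa-Z-IL with window parameter $t_d$ [1] | yes | yes | $t_d+2$ |
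| Corollary 4.3 | no | no | $D+2l_{\max}+6$ |
| Any exact rule without C1 | no | either | at least $Q$ |

## 5 Examples

With $h\ge2$ hidden layers of width $n$ and a fixed output size, both $Q$ and $W+1$ equal $(h-1)n^2(1+O(1/n))$, uniformly in $h$. So a synapse that listens to one node is asymptotically as economical as an observer who can measure the whole network.

Table 2 evaluates the bounds for a hidden error node in the MNIST architectures of [1], which have hidden width 32 and 10 outputs. The entries follow from Eq. (3); no experiments were run.

Table 2: Thresholds for the architectures of [1].

| $l_{\max}$ | Lower bound $Q$ | Insufficient window $D-1$ | Sufficient window $W$ |
|---|---|---|---|
| 2 | 32 | 348 | 358 |
| 3 | 1056 | 1404 | 1416 |
| 4 | 2080 | 2460 | 2474 |

## 6 Related Work

One line of work obtains exact BP in PCNs. Z-IL [1] and its extension to computational graphs [4] start from the forward pass. Fixed-prediction variants [5, 6] store the forward pass, and their running time is analyzed in [7]. Later methods change the dynamics, by reparameterizing the errors [8] or by adding dual variables [9]. The backward wavefront appears in [1, 8]. We keep the original dynamics and remove the forward pass. We know of no earlier upper or lower bound for this setting.

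A second line concerns delay embeddings. The classical theorems [10–12] use $2D+1$ samples of a generic observable. Barański, Gutman, and Śpiewak [13] obtain almost-everywhere injectivity with $D+1$ samples for injective dynamics, after perturbing the observable by a random polynomial in all coordinates. Here such a perturbation would give the synapse direct access to every weight. Sontag [14] shows that $2r+1$ randomly chosen experiments separate all distinguishable values of $r$ parameters. In Theorem 4.2, the dynamics, the observable, and the sampling times are all prescribed, and distinguishability is part of the conclusion.

A third line recovers sigmoidal networks from their input–output behavior [15–17], most recently from finitely many generic inputs [18]. Our observer sees one node along one trajectory and knows neither the input nor the initial state.

Several tools come from earlier work. Matching neurons through the poles of tanh goes back to [15]. We use the functional transcendence theory of Ax [19] and Rosenlicht [20], and the constant-coefficient argument in Lemma A.8 adapts their method. The rank argument in Lemma A.7 is standard in observability theory [21].

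## 7 Summary and Outlook

All three conditions of Z-IL can be traded for memory. Without the forward pass, exact BP remains possible with a local rule, but every exact rule must collect enough information to determine the hidden weights locally. Thus reading only one node does not by itself restrict what a synapse can know about the effective parameters. Claims of local plasticity should also bound the memory that they use.

These results concern exact arithmetic and almost every configuration. The rule $\Phi$ is shown to exist, and we do not claim that it is efficient, robust to noise, or biologically realistic. The lower bounds do not exclude good approximations from short windows. The cost of a given accuracy remains open, as does the exact threshold between $D$ and $D+2l_{\max}+5$.

## Broader Impact

This work is theoretical. It may help to sharpen the criteria by which learning rules are judged biologically plausible.

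## A Supplementary Material

### A.1 Notation and One Cited Result

Let $x_t$ be the vector of hidden activities, and put $a_t=\tanh x_t$ and $G^m=(\theta^m)^\top\theta^m$. Eq. (2) reads $x_{t+1}=R(x_t,a_t)$, where for each hidden node $k$,

$$R_k(x,a)=(1-\gamma)x_k+\gamma\mu_k(a)+\gamma(1-a_k^2)\,g_k(x,a).\tag{4}$$

Here $\mu^h=b$, $\ \mu^m=\theta^{m+1}(\rho\mathbf 1+a^{m+1})$ for $m<h$, and

$$g^m=(\theta^m)^\top x^{m-1}-G^m(\rho\mathbf 1+a^m).$$

During learning, $g^1=c-Ga^1$. The map $R$ is affine in $x$. It has the *cube property*: for $k$ in layer $m$, the only term of $R_k$ of degree three in a single variable is $\gamma G^m_{kk}a_k^3$.

For a connected open set $U$, let $\mathcal M(U)$ be the field of quotients of real-analytic functions on $U$. Spans of differentials are taken over this field. All derivations vanish on $\mathbb R$, and "$V$ kills $Y$" means $VY=0$. We use repeatedly that a nonzero analytic function has a null zero set.

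**Fact** (Ax [19]; Rosenlicht [20, Theorem 1 and Proposition 4]). *Fix a basis of the vector fields with coefficients in $\mathcal M(U)$. Let $\Bbbk\supset\mathbb R$ be a subfield of $\mathcal M(U)$ that is closed under each basis field $\partial$. Let $u_1,\dots,u_n\ne0$ and $v_1,\dots,v_n$ in $\mathcal M(U)$ satisfy $\partial u_k/u_k-\partial v_k\in\Bbbk$ for all $\partial$ and $k$. If $\Bbbk(u,v)$ has transcendence degree less than $n$ over $\Bbbk$, then some product $\prod_k u_k^{m_k}$, with integers $m_k$ not all zero, is algebraic over $\Bbbk$.*

### A.2 Proof of Theorem 3.1

*Proof.* We use Lemmas A.1–A.3 below. Let $K$ be the field generated by the coordinates of the configuration, $\tanh s^{\rm in}$, and all $a_t$. It contains every measurement and is closed under partial derivatives. Put $A^m=\tanh y^m$ for $1\le m\le h$.

These variables are algebraically independent over $K$. To see this, apply Lemma A.3 with generation $g$ consisting of $x_g$ and, for $g\le h$, of $y^{h+1-g}$. For $g\ge1$, a combination that involves some $x_{k,g}$ contains $a_{k,g-1}^3$, by the cube property. A nontrivial combination of the entries of $y^{h+1-g}$ alone is a nonconstant affine function of $\tanh y^{h+2-g}$. So the hypothesis of that lemma holds.

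Let $V$ be any vector field with coefficients in $K$ that kills $o_1,\dots,o_M$. By Lemma A.1, it kills $\Delta=\delta^l_if(y^{l+1}_j)\in K[A]$. We have $VA_k=(1-A_k^2)\nu_k$, where $\nu^m=Vy^m$ is a polynomial in the variables of layers above $m$.

Every variable of layer 1 occurs in $\Delta$. For $l=0$, this is clear. For $l=1$, it follows from

$$\delta^1_k=\big(1-(A^1_k)^2\big)(c-GA^1)_k .$$

For $l\ge2$, we have $\delta^l_i=\sum_k\pi_k\delta^1_k$ with nonzero polynomials $\pi_k$ in the variables of layers $2,\dots,l$. The coefficient of $(A^1_k)^3$ is then $\pi_kG_{kk}\neq0$.

No $\nu_k$ involves layer 1, so Lemma A.2 gives $\nu^1=0$. If $\nu^m=0$ and $m<h$, apply Lemma A.2 to the entries of $y^m=\theta^{m+1}(\rho\mathbf 1+A^{m+1})$. This gives $\nu^{m+1}=0$, and comparing coefficients then gives $V\theta^{m+1}=0$. Finally, $Vb=\nu^h=0$.

Thus the kernel over $K$ of $do_1,\dots,do_M$ lies in the kernel of $db,d\theta^2,\dots,d\theta^h$. These $Q$ differentials are independent, which proves the theorem. ∎

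**Lemma A.1.** *If $\psi,o_1,\dots,o_M\in\mathcal M(U)$ and $\psi=\Phi(o)$ on a set of positive measure, then $d\psi\in\operatorname{span}(do_1,\dots,do_M)$.*

*Proof.* Otherwise, near almost every point, the rank theorem gives coordinates in which $\psi$ is one coordinate and $o$ depends only on the others. The set meets each line in the $\psi$-direction at most once, so it is null by Fubini's theorem. ∎

**Lemma A.2.** *Let $A_1,\dots,A_n$ be algebraically independent over $\Bbbk$. Let $V$ be a derivation with $V\Bbbk\subset\Bbbk$ and $VA_k=(1-A_k^2)\nu_k$, where $\nu_k\in\Bbbk[A]$. Let $Y\in\Bbbk[A]$ have degree $d\ge1$ in $A_j$, with leading coefficient $Y_d$. Suppose that $A_j$ occurs in no $\nu_k$ for which $A_k$ occurs in $Y$. Then the coefficient of $A_j^{d+1}$ in $VY$ is $-d\nu_jY_d$. In particular, $VY\in\Bbbk$ forces $\nu_j=0$.*

*Proof.* Write $Y=\sum_qY_qA_j^q$. Neither $VY_q$ nor $\nu_j$ involves $A_j$. So the only term of degree $d+1$ comes from $d\,Y_dA_j^{d-1}(1-A_j^2)\nu_j$. ∎

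**Lemma A.3.** *Let $Z_0,Z_1,\dots$ be finite lists of functions of coordinates $p$, called generations. Suppose that $Z_0$ consists of distinct coordinates. For $g\ge1$, suppose that the entries of $Z_g$ are polynomials in $p,\tanh Z_0,\dots,\tanh Z_{g-1}$, and that every nontrivial integer combination of them involves an entry of $\tanh Z_{g-1}$. Then the entries of all $\tanh Z_g$ are algebraically independent over $\mathbb R(p)$.*

*Proof.* We use induction on $g$. Let $\Bbbk$ be generated by $p$ and the tanh of the earlier generations. It is closed under partial derivatives. Suppose that $\tanh Z_g$ is dependent over $\Bbbk$. The Fact, with $u=e^{2Z_g}$ and $v=0$, makes $e^Y$ algebraic over $\Bbbk$ for a nontrivial integer combination $Y$ of $Z_g$.

For $g=0$, this is impossible, since $Y$ is a nonzero linear function. For $g\ge1$, differentiate the minimal polynomial of $e^Y$, say of degree $n$. By minimality, its constant term $w\ne0$ satisfies $\partial w/w=n\,\partial Y$ for every partial derivative $\partial$.

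Choose $A=\tanh Z$ of generation $g-1$ occurring in $Y$, and choose $\partial$ with $\partial Z\ne0$. The other generators of $\Bbbk$ generate a field closed under $\partial$. Over this field, $\partial$ raises degrees in $A$ by at most one, so $\partial w/w$ has degree at most $1$. But $\partial Y$ has degree at least $2$ by Lemma A.2, a contradiction. ∎

### A.3 Proof of Theorems 4.1 and 4.2

Off a null set, the reduction of Section 2.3 is a smooth submersion: it consists of a QR factorization and the map to $b$. So preimages of null sets are null, and we may work with $p\in\mathbb R^D$.

Let $T:\mathbb R^D\to\mathbb R^D$ perform one inference step, keeping the parameters fixed. Then $e_t\circ T=e_{t+1}$. By Lemma A.4, the Jacobian of $T$ is nonzero almost everywhere. Hence composition with $T$ is injective on $\mathcal M(\mathbb R^D)$ and preserves independence of differentials, and $T$-preimages of null sets are null.

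*Proof of Theorem 4.1.* Otherwise, Lemma A.1 gives $d\psi=\sum_{q=0}^{D-2}\lambda_q\,de_{t+q}$. Let $q^*$ be the largest index with $\lambda_{q^*}\ne0$. Since $\psi\circ T=\psi$, we also have

$$d\psi=\sum_q(\lambda_q\circ T)\,de_{t+q+1}.$$

By Lemma A.7, the differentials $de_t,\dots,de_{t+D-1}$ are independent. Comparing the coefficients of $de_{t+q^*+1}$ gives $\lambda_{q^*}\circ T=0$, a contradiction. ∎

*Proof of Theorem 4.2.* By Lemma A.7, $H=(e_0,\dots,e_{D-1})$ is a local diffeomorphism on an open set with null complement. Cover this set by countably many balls $O_n$ on which $H$ is a diffeomorphism onto its image.

For each pair $n,n'$ and each connected component $U$ of $O_n\cap H^{-1}(H(O_{n'}))$, put $\Psi=(H|_{O_{n'}})^{-1}\circ H$ on $U$. If $e_t\circ\Psi=e_t$ identically for all $t<W$, then every $p\in U$ is equivalent to $\Psi(p)$, by Lemma A.9. Otherwise, the points of $U$ where all these equalities hold form a null set, which we remove.

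Let $\Omega$ be what remains after these countably many removals. Any two points of $\Omega$ with the same window have the form $p,\Psi(p)$ for a map $\Psi$ of the first kind. ∎

It remains to prove the lemmas. By Lemma A.3 and the cube property, all $a_{k,s}$ are algebraically independent over $\mathbb R(p)$. Put $L_s=\mathbb R(p,a_0,\dots,a_s)$.

**Lemma A.4 (one step).** *(a) The Jacobian of $T$ is not identically zero. (b) Let $\Pi(x,a)$ be a polynomial, affine in $x$, whose coefficients are algebraic over $L_{s-2}$. If $\Pi(x_s,a_s)=0$, then $\Pi=0$.*

*Proof.* (a) Let $\hat G=\operatorname{diag}(G^1,\dots,G^h)$. The entries of $\partial x_1/\partial x_0$ are polynomials in $p$ and $a=a_0$, of degree at most $4$ in $a$. By Eq. (4), the part of degree $4N$ of the determinant is

$$(-\gamma)^N\prod_ka_k^4\cdot\det\Big(\hat G+\operatorname{diag}\big(2(\hat Ga)_k/a_k\big)\Big).$$

This polynomial is nonzero, because the matrix is positive definite when all free weights and all $a_k$ are positive.

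(b) The variables $a_s$ are independent over $L_{s-1}$, which contains $x_s$. So the coefficient of each monomial in $a$, an affine form in $x$, vanishes at $x_s$. Among the entries of $x_s$, only $x_{k,s}$ contains $a_{k,s-1}^3$. Hence each such form is zero. ∎

We now sort the variables by when they reach the observed node. Put $d(m)=|m-l-1|\le h$, and give $a^m_s$ and $x^m_s$ the *level* $s+d(m)$. Let $K_t$ be the field generated by $p$ and all $a$'s of level at most $t$. Then $K_t\subset L_t$. When $t>h$ is fixed, write

$$Z^m=x^m_{t-d(m)},\qquad A^m=\tanh Z^m .$$

There is one such variable per hidden node, and $K_t=K_{t-1}(A)$. The *type* of a variable in a polynomial is the pair formed by its degree and the total degree of its leading coefficient.

**Lemma A.5 (wavefronts).** *Each $K_t$ is closed under partial derivatives and contains $e_t$. For $t>h$:*

*(a) $Z^m$ has entries in $K_{t-1}$ if $m\le l$ or $m=h$. For $l<m<h$, the same holds for $Z^m-\gamma\theta^{m+1}A^{m+1}$.*

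*(b) $e_t\in K_{t-1}[A]$, and it involves exactly the variables of the hidden layers $m\le l+1$. Their types are:*

- *$(1,0)$ in layer $l+1$;*
- *$(3,0)$ at the observed node, with leading coefficient $\gamma G^l_{ii}$;*
- *$(1,2)$ at the other nodes of layer $l$;*
- *$(3,2(l-m))$ in layer $m<l$.*

*Proof.* By induction on $s$ in Eq. (4), $x^m_s$ is a polynomial in $p$, in $a^{m+1}_{s'}$ with $s'\le s-1$, and in $a^{m'}_{s'}$ with $m'\le m$ and $s'\le s-1-(m-m')$. All these variables have lower level than $x^m_s$, with one exception. If $l<m<h$, then $a^{m+1}_{s-1}$ has the same level, and it enters only through $\gamma\mu^m$. This proves (a) and the first sentence.

For $m\le l$, put $X^m=x^m_{t-l+m}$, with $X^0=s^{\rm out}$. Up to terms in $K_{t-1}$,

$$e_t=X^l_i-(\theta^{l+1}A^{l+1})_i,\qquad X^m=\gamma\big(1-(A^m)^2\big)\odot\big((\theta^m)^\top X^{m-1}-G^m(\rho\mathbf 1+A^m)\big),$$

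where $1\le m\le l$ and the term $A^{l+1}$ is absent if $l=h$. The first three types can be read off. For $m<l$, the coefficient of $(A^m_k)^3$ is

$$\gamma G^m_{kk}\,(J_l\cdots J_{m+1})_{ik},\qquad J_q=\gamma\operatorname{diag}\big(1-(A^q)^2\big)(\theta^q)^\top .$$

It has total degree $2(l-m)$, since different paths give different top monomials. ∎

For a derivation $V$ of $K_t$, define its *defects* $\kappa_{k,s}$, one for each generator $a_{k,s}$, by

$$Va_{k,s}=(1-a_{k,s}^2)(Vx_{k,s}+\kappa_{k,s}).$$

The derivations with zero defects are exactly the vector fields with coefficients in $K_t$. Put $t_0=D+h+2$, and note that $D>h$.

**Lemma A.6 (rigidity).** *Let $t\ge t_0$. Let $V$ be a derivation of $K_t$ whose defects are real constants. Suppose that $Vp$ has entries in $K_{D-1}$ and that $V$ kills $e_D,\dots,e_t$. Then $V$ kills all $a$'s with level in $[D,t]$, all effective parameters other than $b$, and $x^m_{D+1}$ for $m<h$. If the defects are zero, then $V=0$.*

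*Proof.* By induction on the time of the generators, $V$ preserves $K_\tau$ for $D-1\le\tau\le t$.

Fix a level $\tau\in[D,t]$, with variables $A=\tanh Z$, and put $\nu_k=VZ_k+\kappa_k$. By Lemma A.5(a), $\nu^m$ has entries in $K_{\tau-1}$ if $m\le l$ or $m=h$. Otherwise, it is a polynomial in the variables of layers above $m$.

Lemma A.2, applied to $e_\tau$, gives $\nu^m=0$ for $m\le l+1$. If $\nu^m=0$ and $l<m<h$, then $VZ^m$ is constant, and Lemma A.2 applied to $Z^m$ gives $\nu^{m+1}=0$. So $V$ kills every $a$ with level in $[D,t]$, and sends the corresponding $x$ to $-\kappa$. If $l=0$, comparing coefficients in $Ve_D=0$ shows that $V$ also kills the observed row of $\theta^1$ and its target.

Now let $s=D+1$. All variables at times $s$ and $s+1$ have levels in $[D,t]$. Applying $V$ to Eq. (4) gives

$$(1-\gamma)\kappa_{k,s}-\kappa_{k,s+1}=\gamma V\mu_k+\gamma(1-a_{k,s}^2)\,Vg_k,\tag{5}$$

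where $Vg^1=Vc-(VG)a^1_s$ and, for $m\ge2$,

$$Vg^m=(V\theta^m)^\top x^{m-1}_s-(\theta^m)^\top\kappa^{m-1}_s-(VG^m)(\rho\mathbf 1+a^m_s).$$

The coefficients lie in $K_{D-1}\subset L_{s-2}$. By Lemma A.4(b), Eq. (5) is a polynomial identity in $(x,a)$. Since $V\mu_k$ does not involve $a_k$, each $Vg_k$ is the zero polynomial.

Hence $V$ kills $G,c,\theta^2,\dots,\theta^h$, and $(\theta^m)^\top\kappa^{m-1}_s=0$ for $m\ge2$. The entries of $\theta^m$ are independent coordinates and the defects are constants, so $Vx^{m-1}_s=-\kappa^{m-1}_s=0$. By Cholesky factorization, the trapezoidal block and its targets are algebraic over quantities already killed. So they are killed too.

If the defects are zero, then $Vx_s=0$, and Eq. (5) gives $Vb=0$. Thus the vector field $V$ kills all components of $T^s$, and $V=0$ by Lemma A.4(a). ∎

**Lemma A.7 (rank).** *The differentials $de_0,\dots,de_{D-1}$ are independent.*

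*Proof.* Suppose that $de_q\in\operatorname{span}(de_0,\dots,de_{q-1})$ for some $q<D$. Composing repeatedly with $T$ puts every $de_t$ in this span. Some nonzero vector field with coefficients in $K_{D-1}$ kills $e_0,\dots,e_{q-1}$, and hence all $e_t$. This contradicts Lemma A.6. ∎

From now on, $\partial$ ranges over the vector fields $\partial_0,\dots,\partial_{D-1}$ dual to $de_0,\dots,de_{D-1}$. Their coefficients lie in $K_{D-1}$.

For $t\ge D-1$, let $\mathcal F_t\subset K_t$ be the smallest field that contains $\mathbb R,e_0,\dots,e_t$ and is closed under every $\partial$. Given a connected open set $U$, let $B_t$ be the set of elements of $\mathcal M(U)$ that are algebraic over $\mathcal F_t$. This is again a field closed under every $\partial$. Both fields are defined from the observations alone.

**Lemma A.8 (the observations isolate each wavefront).** *All effective parameters other than $b$ lie in $B_{t_0}$. For $t>t_0$, the variables $A=\tanh Z$ of level $t$ satisfy:*

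*(a) $e_t$ and the entries of $Z^m$ for $m<h$ lie in $B_{t-1}[A]$, and the entries of $\partial Z^h$ lie in $B_{t-1}$;*

*(b) $A$ is a transcendence basis of $B_t$ over $B_{t-1}$.*

*Proof.* For $t\ge t_0$, let $\mathcal D$ be the $K_t$-space of derivations of $K_t$ that kill $\mathcal F_t$. The linear map $V\mapsto\kappa(V)$ is injective on $\mathcal D$, because a vector field that kills $e_0,\dots,e_{D-1}$ is zero.

If $V\in\mathcal D$, then the commutator $[\partial,V]$ lies in $\mathcal D$. Using $\partial a=(1-a^2)\partial x$, we compute

$$\kappa([\partial,V])=\partial\Big(\frac{Va}{1-a^2}\Big)-V\Big(\frac{\partial a}{1-a^2}\Big)-\partial Vx+V\partial x=\partial\,\kappa(V).$$

So $\kappa(\mathcal D)$ is closed under entrywise differentiation. Take its basis in reduced row echelon form. The derivative of a basis vector lies in $\kappa(\mathcal D)$ and vanishes in every pivot position, so it is zero. Therefore $\mathcal D$ has a basis of derivations with constant defects.

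Let $V$ be such a derivation, and let $V_0$ be the vector field with $V_0p=Vp$. Then $V-V_0$ kills $p$ and has constant defects, so it preserves $K_{D-1}$. For $\tau<D$, it follows that $V_0e_\tau=-(V-V_0)e_\tau\in K_{D-1}$. Since $V_0=\sum_{\tau<D}(V_0e_\tau)\partial_\tau$, the entries of $Vp$ lie in $K_{D-1}$. Thus Lemma A.6 applies to $V$.

In characteristic zero, an element killed by all of $\mathcal D$ is algebraic over $\mathcal F_t$. So $B_t$ contains every quantity listed in Lemma A.6.

(a) For $s\ge D+1$, put

$$\tilde x_s=x^h_s-b-(1-\gamma)^{s-D-1}(x^h_{D+1}-b).$$

Run the induction of Lemma A.5 from time $D+1$. It expresses $\tilde x_s$, and $x^m_s$ for $m<h$, as polynomials in the $a$'s of times at least $D+1$, with the same level bounds. The coefficients involve only parameters other than $b$ and the vectors $x^m_{D+1}$ with $m<h$. So they lie in $B_{t_0}$.

This proves the claims for $Z^m$ with $m<h$, and for $e_t$ if $l<h$. If $l=h$, use $e_t=\tilde x_{i,t}+(1-\gamma)^{t-D-1}e_{D+1}$.

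Next, $\partial x=\partial a/(1-a^2)$ shows that $\partial x^h_{D+1}$ and $\partial x^h_{D+2}$ have entries in $B_{t_0}$. So does $\tilde x_{D+2}=x^h_{D+2}-(1-\gamma)x^h_{D+1}-\gamma b$, and hence so does $\partial b$. Since $\tilde x_{t-d(h)}$ has entries in $B_{t-1}$, the claim for $\partial Z^h$ follows.

(b) The variables $A$ lie in $B_t$. They are independent over $K_{t-1}\supset\mathcal F_{t-1}$, and hence over $B_{t-1}$. By (a) and Lemma A.5(a), induction downward from layer $h$ shows that $B_{t-1}(A)$ is closed under every $\partial$. It contains $e_0,\dots,e_t$, and hence $\mathcal F_t$. So $B_t$ is algebraic over it. ∎

**Lemma A.9 (two networks with the same window).** *Let $\Psi$ be an analytic diffeomorphism from a connected open set $U\subset\mathbb R^D$ onto an open subset of $\mathbb R^D$. Suppose that $e_t\circ\Psi=e_t$ for all $t<W$. Then $p$ and $\Psi(p)$ are equivalent for every $p\in U$.*

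*Proof.* A prime denotes composition with $\Psi$. This operation fixes $e_0,\dots,e_{W-1}$ and commutes with every $\partial$. So it fixes $\mathcal F_t$ for $t<W$. Hence Lemma A.8 holds for the primed quantities *with the same fields $B_t$*.

Fix $t$ with $t_0<t<W$, and put $\Bbbk=B_{t-1}$.

*Step 1: the two sets of variables are related by monomials.* Put $u_k=e^{2Z_k}$, so that $A_k=(u_k-1)/(u_k+1)$. Put $v_k=2Z_k$ in layers below $h$, and $v_k=0$ in layer $h$. By Lemma A.8, we have $u_k,v_k\in B_t$ and $\partial u_k/u_k-\partial v_k\in\Bbbk$. The same holds with primes.

The field $B_t$ has transcendence degree $N$ over $\Bbbk$. Apply the Fact to the $N$ unprimed pairs and one primed pair. The resulting product must involve the primed variable, since the $u_k$ are independent. Also, $\Bbbk$ is algebraically closed in $\mathcal M(U)$. So, for a common integer $q\ge1$ and $w_k=e^{2Z_k/q}$,

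$$u_k=w_k^q,\qquad u'_j=\beta_j\prod_kw_k^{n_{jk}},\qquad \beta_j\in\Bbbk^\times,\ n_{jk}\in\mathbb Z .$$

The matrix $(n_{jk})$ is nonsingular, because the $u'_j$ are independent over $\Bbbk$.

*Step 2: poles match the variables.* We claim that if $Y(A)=Y'(A')$ for polynomials $Y,Y'$ over $\Bbbk$, then the variables occurring in $Y$ and in $Y'$ are the same up to order and sign.

Regard both sides as rational functions of $w$ on the torus $(\overline\Bbbk^\times)^N$. The maps $w\mapsto u$ and $w\mapsto u'$ are finite unramified coverings. So the polar set of the left side is the union of $\{u_k=-1\}$ over the variables occurring in $Y$. The same holds on the right with primes.

Let $A_k$ occur in $Y$. The components of $\{u_k=-1\}$ have the form $\{w_k=\text{const}\}$. A component of $\{u'_j=-1\}$ has this form only if $u'_j=\beta_jw_k^n$ for some $n$. By nonsingularity, at most one $j$ has this property. So exactly one does, $A'_j$ occurs in $Y'$, and

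$$\{w_k:w_k^q=-1\}=\{w_k:\beta_jw_k^n=-1\}.$$

Counting points gives $n=\pm q$, and then $\beta_j=1$. Thus $A'_j=\pm A_k$. The claim follows by symmetry between the two networks.

*Step 3: the match respects layers.* Apply Step 2 to $e_t=e'_t$. It matches the variables of layers $m\le l+1$, and the matching preserves types. By Lemma A.5(b), it preserves layers and fixes the observed node if $l\ge1$. The sign at that node is $+$, because $G^l_{ii}$ and $G'^l_{ii}$ are nonzero sums of squares.

Since tanh is odd and injective on $\mathbb R$, $A'_j=\pm A_k$ implies $Z'_j=\pm Z_k$. Once a layer $m$ with $l<m<h$ is matched, Step 2 applied to this identity matches layer $m+1$, by Lemmas A.5(a) and A.8(a). So all layers are matched.

This holds at every level from $t_0+1$ to $W-1=t_0+4+h$. Hence, for $s=t_0+1,\dots,t_0+4$,

$$x'_s=S^{(s)}x_s,$$

where $S^{(s)}$ is a signed permutation that preserves layers and, if $l\ge1$, fixes the observed coordinate.

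*Step 4: the parameters agree.* The primed parameters other than $b'$ lie in $B_{t_0}$, so they are algebraic over $L_{t_0}$. The primed update from time $t_0+1$ to $t_0+2$ then shows that $b'$ is algebraic over $L_{t_0+1}$.

Let $s=t_0+3$ and $S=S^{(s)}$. By Lemma A.4(b), the update from time $s$ to $s+1$ gives the polynomial identity

$$R'(Sx,Sa)=S^{(s+1)}R(x,a).$$

Each row contains exactly one pure cube, and the coefficients $\gamma G^m_{kk}$ are positive almost everywhere. Hence $S^{(s+1)}=S$. Dividing each row of Eq. (4) by $1-a_k^2$ with remainder gives

$$\mu'(Sa)=S\mu(a),\qquad g'(Sx,Sa)=Sg(x,a).$$

Comparing coefficients yields the required relations for $b,\theta^2,\dots,\theta^h,G,c$. The recursion $y=\mu(\tanh y)$ gives $y'=Sy$. Since $\delta^1=(1-\tanh^2y^1)\odot(c-G\tanh y^1)$, Eq. (1) gives $\delta'=S\delta$ in the hidden layers.

If $l\ge1$, the conditions at the observed node hold because $S$ fixes it. If $l=0$, compare coefficients in $e_s=e'_s$. The two observed errors are the same affine function of $a^1$, after applying $S_1$. This gives the relation for the observed row, and evaluating at $a^1=\tanh y^1$ gives $\delta'^0_i=\delta^0_i$. ∎

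### A.4 Proof of Corollary 4.3

*Proof.* For almost every $p$, all iterates $T^tp$ lie in $\Omega$. Given a window, take the first $n$ for which the inverse of $H|_{O_n}$ sends its first $D$ entries to a point $\hat p\in\Omega$ that reproduces the whole window. This defines a Borel map. By Theorem 4.2, $\hat p$ is equivalent to the true configuration, so it supplies $\delta^l_i$.

If $l=h$, the other factor of the update is $f(y^{l+1}_j)=z$. If $l<h$, the entries of $\theta^{l+1}_{i,\cdot}$ almost always have distinct nonzero absolute values. Then exactly one index $j'$ and one sign $\sigma$ satisfy $\hat\theta^{l+1}_{ij'}=\sigma z$, and $y^{l+1}_j=\sigma\hat y^{l+1}_{j'}$. This defines $\Phi$. Set $\Phi=0$ where the construction does not apply.

For the statement on training, it suffices to show that one presentation followed by one BP step preserves the existence of a density. This map on weights, activities, and data is analytic, with a block triangular Jacobian. The determinant of the activity block is not identically zero, by Lemma A.4(a).

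The weight block is $I-\alpha\nabla^2E$, where $E=\frac12\|\delta^0\|^2$. At $\theta^1=0$ and $s^{\rm out}=0$, the eigenvalues of $\nabla^2E$ are $0$ and $\|f(y^1)\|^2$. The latter is a nonconstant function, so this block is not identically singular either. Hence preimages of null sets are null, as required. ∎

### A.5 Proof of Proposition 4.4

*Proof.* Put $M_0=I$ and $M_m=(\theta^m)^\top M_{m-1}$, so that $\delta^m=M_m\delta^0$. Put $\Sigma=\sum_{m=0}^hM_m^\top M_m$.

The dynamics is affine and has a unique stationary state $x_*$, which is linear in the training pair. Stationarity gives $\varepsilon^m_*=M_m\varepsilon^0_*$, and telescoping gives $\delta^0=\sum_mM_m^\top\varepsilon^m_*=\Sigma\varepsilon^0_*$. If $\beta$ is row $i$ of $M_l$, then

$$\delta^l_i=\beta\cdot\delta^0,\qquad \varepsilon^l_{i,*}=(\Sigma^{-1}\beta)\cdot\delta^0 .$$

For almost all weights, $\beta$ and $\Sigma\beta$ are linearly independent. Dependence is a polynomial condition, so one example suffices. Scale $\theta^2,\dots,\theta^h$ toward zero, so that $\Sigma\to I+\theta^1(\theta^1)^\top$. The direction of $\beta$ is that of a coordinate vector if $l=0$, and that of $\theta^1v$ for a fixed $v\neq0$ otherwise. Choose $\theta^1$ of rank two, with distinct singular values, such that $\beta$ has nonzero components along both left singular vectors.

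Fix weights for which independence holds, and use $(s^{\rm in},\delta^0)$ as coordinates for the training pair. Choose a change of $\delta^0$ that moves $\delta^l_i$ and fixes $\varepsilon^l_{i,*}$. Add a change of $s^{\rm in}$ that keeps $x^{l+1}_{j,*}$ fixed. This is possible because $x_*-y$ depends only on $\delta^0$, and $y^{l+1}_j$ is almost always a nonzero linear function of $s^{\rm in}$. Finally, shift the initial state by the resulting change of $x_*$.

Along every line in this direction, both histories are constant. On almost every such line, $\delta^l_iy^{l+1}_j$ is a nonconstant polynomial of degree at most two. So any function of the weights and the histories is correct at no more than two points of the line. Fubini's theorem completes the proof. ∎
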